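# A short proof of the dynamic Markov properties for composable Markov processes

Claude

*Autonomous unpublished manuscript*

ABSTRACT:

The pairwise, local and global dynamic Markov properties of a local independence graph are shown to be equivalent for composable finite Markov processes whose components are independent at time zero. One argument covers discrete and continuous time: the density of a trajectory is split into two factors, and one of them cancels. It gives Theorems 3.3 and 3.6 of Didelez (1999) for arbitrary starting distributions. Her Theorem 4.7 is false with the separation criterion printed there, and is proved with the δ-separation of her later work. In discrete time, no further separation is valid for all chains with independent starting components.

## 1 Introduction

A local independence graph records which components of a Markov process enter the transition rates of which others. The main result of Didelez (1999) is that three readings of such a graph are equivalent. The pairwise property concerns one missing edge, the local property concerns the parents of one vertex, and the global property says which independences survive when some components are unobserved. In continuous time this is stated for observed sets that contain all their parents (Theorems 3.3 and 3.6). In discrete time more general observed sets are allowed (Theorem 4.7).

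The last statement needs a correction, because its separation criterion admits a counterexample on four vertices. It also needs a condition on the starting distribution, which enters the original proof through Proposition 4.3. We prove the equivalence for the δ-separation of Didelez (2006, 2008) and independent starting components, on both time scales. Nothing valid is lost by the change of criterion. If the printed conclusion holds, for a given graph and given sets, for all chains with independent starting components, then these sets are δ-separated.

The corrected equivalence is known, also for wider classes of processes. Didelez (2000, 2006, 2008) establishes asymmetric graphoid rules for local independence and for δ-separation, including restricted forms of right decomposition, and then adapts the induction used for undirected graphs. Mogensen et al. (2018) also argue axiomatically. In discrete time one may instead unroll the graph into a directed acyclic graph (DAG), translate the separations, and apply the global Markov theorem for DAGs (cf. Mogensen & Hansen, 2020, supplement). Boeken & Mooij (2026) use time-split graphs for stochastic differential equations.

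The proof below needs no graphoid rules, induction, unrolling, martingales or previously established Markov theorem for graphs. Its only imported result is the textbook density of a Markov jump trajectory. The ingredients are familiar. The factorization of this density over the vertices is in Didelez (2008, Section 3.3), where it comes after the global property and yields symmetric independences between histories. Splitting a product along a separator of a moral graph goes back to Lauritzen et al. (1990). The passage from symmetric to asymmetric statements has a precedent for time series in Eichler (2012). Closely related are Niemiro & Rajkowski (2023) and Niemiro (2024), the latter with a common framework for both time scales. We could consult only the abstracts of these two papers, so an overlap with their arguments cannot be excluded. What is offered here is the direct route from the density to the asymmetric global property.

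Section 2 fixes the notation and recalls the density. Section 3 contains the theorem and its complete proof. Section 4, which that proof does not use, compares the result with the printed Theorem 4.7.

## 2 Local independence and trajectory densities

Let $V=\{1,\dots,K\}$, and let $\mathbf Y=(Y_1,\dots,Y_K)$ be a Markov process on a product $\prod_{j\in V}\mathcal Y_j$ of finite sets, with starting distribution $\pi$.

**Definition 2.1** *Composable processes (Schweder, 1970; Didelez, 1999)*

(a) $\mathbf Y$ is a *composable finite Markov chain (CFMC)* if time runs through $0,1,2,\dots$ and the step from $y$ at time $t$ to $y'$ at time $t+1$ has probability $\prod_j\alpha^j_t(y;y'_j)$, where each $\alpha^j_t(y;\cdot)$ is a distribution on $\mathcal Y_j$.

(b) $\mathbf Y$ is a *composable finite Markov process (CFMP)* if time runs through $[0,\tau]$, a change of component $j$ alone from $y_j$ to $y'_j$ has an intensity $\alpha^j_t(y;y'_j)$ that is bounded and continuous in $t$, and simultaneous changes have intensity zero. Trajectories are taken to be right-continuous step functions, and we put $\alpha^j_t(y;y_j)=0$. //

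We call the $\alpha^j_t$ *characteristics* and regard them as given for all states $y$. For $A\subseteq V$, the characteristic $\alpha^A_t(y;z)$ of a transition of $\mathbf Y_A$ to $z$ is $\prod_{j\in A}\alpha^j_t(y;z_j)$ for a CFMC. For a CFMP it is $\alpha^j_t(y;z_j)$ if $z$ differs from $y_A$ exactly at $j$, and zero otherwise.

Fix $t$ and write $X_W=(\mathbf Y_W(s))_{s\le t}$ for the history of the components in $W$. For $A\subseteq W$ put

$$\alpha^{A|W}_t(z)=E\big[\alpha^A_t(\mathbf Y(t);z)\mid X_W\big].\tag{1}$$

This is the transition probability, or intensity, of $\mathbf Y_A$ when only $\mathbf Y_W$ is observed. Indeed, the Markov property gives the finite sum

$$P(\mathbf Y_A(t+h)=z\mid X_W)=\sum_y P(\mathbf Y(t)=y\mid X_W)\,P(\mathbf Y_A(t+h)=z\mid \mathbf Y(t)=y).$$

For a CFMC take $h=1$. For a CFMP take $z\ne\mathbf Y_A(t)$, divide by $h$ and let $h\downarrow0$.

**Definition 2.2** *Local independence*

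Let $A,B\subseteq V$ be disjoint. We say that $\mathbf Y_A$ is *locally independent* of $\mathbf Y_B$

(a) *in the whole process* if, for all $t$ and $z$, the function $\alpha^A_t(y;z)$ does not depend on $y_B$;

(b) *in a proper subprocess* $\mathbf Y_W$, where $A\cup B\subseteq W$, if, for all $t$ and $z$, the variable $\alpha^{A|W}_t(z)$ is almost surely a function of $X_{W\setminus B}$. //

Part (a) is Definition 2.3 of Didelez (1999), and it implies the condition in (b) for $W=V$. Part (b) is the notion used in her Theorem 4.7, stated for both time scales.

On either time scale, the history $X_V$ has a density

$$p(x)=\pi(x(0))\prod_{j\in V}L_j(x)\tag{2}$$

with respect to a product measure $\bigotimes_j\mu_j$. For a CFMC, $\mu_j$ is counting measure and

$$L_j(x)=\prod_{s<t}\alpha^j_s\big(x(s);x_j(s+1)\big).$$

For a CFMP we use the following standard fact (cf. Andersen et al., 1993, Sections II.6 and II.7). A finite-state Markov process with bounded, piecewise continuous intensities has finitely many jumps in $[0,t]$. Given its starting state, the density of its trajectory is the product of the intensities of the jumps made, times the exponential of minus the total intensity integrated along the trajectory. The reference measure is counting measure for the sequence of states and Lebesgue measure for the ordered jump times.

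Let $\mu_j$ be this reference measure for component $j$. Under $\bigotimes_j\mu_j$ coincident jump times form a null set, so merging the jump times of all components gives the reference measure for the whole trajectory. Sorting the factors by component now gives (2), with

$$L_j(x)=\prod_{s\le t:\ x_j(s)\ne x_j(s-)}\alpha^j_s\big(x(s-);x_j(s)\big)\ \cdot\ \exp\Big(-\int_0^t\sum_{z\in\mathcal Y_j}\alpha^j_s(x(s);z)\,ds\Big).$$

## 3 Local independence graphs

Let $G=(V,E)$ be a directed graph without loops. Cycles and pairs of opposite edges are allowed. Write $\mathrm{pa}(j)$ for the parents of $j$, and $\mathrm{cl}(j)=\mathrm{pa}(j)\cup\{j\}$. A set is *ancestral* if it contains the parents of all its elements. For disjoint $A,B,C\subseteq V$ we use throughout the abbreviations

$$S=A\cup C,\qquad W=A\cup B\cup C,\qquad N=\text{the smallest ancestral set containing }W.$$

**Definition 3.1** *Separation (Didelez, 1999, 2006)*

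(a) $C$ *δ\*-separates* $A$ from $B$ if $W$ is ancestral and every directed path from $B$ to $A$ meets $C$.

(b) Let $M$ be the undirected graph on $N$ in which two vertices are adjacent if both lie in one of the sets

$$F_j=\{j\}\cup(\mathrm{pa}(j)\setminus A),\qquad j\in N.$$

Then $C$ *δ-separates* $A$ from $B$ if every path in $M$ between $A$ and $B$ meets $C$. //

Thus $M$ is the moral graph of the subgraph on $N$ after deleting the edges that start in $A$. In particular, all neighbours in $M$ of a vertex of $A$ are parents of that vertex. As in the 1999 paper, $A$ is the set whose transitions are predicted; the later papers interchange the two letters.

**Definition 3.2** *Dynamic Markov properties*

- (DP) If $k\ne j$ and $(k,j)\notin E$, then $\alpha^j_t(y;\cdot)$ does not depend on $y_k$, for any $t$.
- (DL) Each $\alpha^j_t(y;\cdot)$ depends on $y$ only through $y_{\mathrm{cl}(j)}$.
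- (DG\*) If $C$ δ\*-separates $A$ from $B$, then $\mathbf Y_W$ is itself a CFMC or CFMP, and in it $\mathbf Y_A$ is locally independent of $\mathbf Y_B$ in the sense of Definition 2.2 (a).
- (DG) If $C$ δ-separates $A$ from $B$, then $\mathbf Y_A$ is locally independent of $\mathbf Y_B$ in $\mathbf Y_W$. //

**Theorem 3.3** *Equivalence of the dynamic Markov properties*

Let $\mathbf Y$ be a CFMC or a CFMP. Then (DP), (DL) and (DG\*) are equivalent. If $Y_1(0),\dots,Y_K(0)$ are independent, they are also equivalent to (DG). //

**Proof:**

*Step 1: the immediate implications.* Clearly (DL) implies (DP). For the converse, change the coordinates outside $\mathrm{cl}(j)$ one at a time. If $k\ne j$ and $(k,j)\notin E$, then $V\setminus\{j,k\}$ contains $\mathrm{pa}(j)$ and so separates $\{j\}$ from $\{k\}$ in both senses. Hence (DG\*) and (DG) each imply (DP).

From now on assume (DL), so that $L_j$ depends only on $x_{\mathrm{cl}(j)}$.

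*Step 2: integrating out the non-ancestors.* Let $Z=V\setminus N$, and fix $x_N$ and $x_Z(0)$. The factors $L_j$ with $j\in N$ do not involve $x_Z$. The product of the other $L_j$ is the trajectory density of the process that starts in $x_Z(0)$ and has characteristics $\alpha^j_s((x_N(s),y_Z);\cdot)$, $j\in Z$. It therefore integrates to one. After summing over $x_Z(0)$ we find that $X_N$ has density

$$\pi_N(x_N(0))\prod_{j\in N}L_j(x_{\mathrm{cl}(j)}),\tag{3}$$

where $\pi_N$ is the marginal of $\pi$. Since this holds for every $t$, the process $\mathbf Y_N$ is a CFMC or CFMP with characteristics $\alpha^j_t$, $j\in N$.

Under δ\*-separation we have $N=W$, and no vertex of $A$ has a parent in $B$. So $\alpha^A_t$ does not depend on $y_B$, which proves (DG\*).

*Step 3: cancelling a factor.* Let $\pi=\prod_j\pi_j$, and let $C$ δ-separate $A$ from $B$. Let $R$ consist of the vertices of $N\setminus S$ that can be reached from $A$ in $M$ without meeting $C$. By separation,

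$$S\subseteq W\subseteq N\setminus R.$$

Put $J=A\cup\{j\in N:\mathrm{cl}(j)\cap R\ne\emptyset\}$. For $j\in J$ the set $F_j$ is complete in $M$ and meets $A\cup R$, so its elements outside $S$ belong to $R$. As $\mathrm{cl}(j)\subseteq F_j\cup A$, we get

$$\mathrm{cl}(j)\subseteq R\cup S\qquad\text{for all }j\in J.\tag{4}$$

In particular, $\alpha^A_t(y;z)$ depends only on $y_{R\cup S}$. If $W=V$, then $R=\emptyset$ and we are done.

Otherwise let $f$ be the product of $\pi_jL_j$ over $j\in J$, and $g$ the product over $j\in N\setminus J$. By (4) and the definition of $J$, the density (3) has the form

$$f(x_R,x_S)\,g(x_{N\setminus R}).$$

In the conditional density of $X_R$ given $X_{N\setminus R}$ the factor $g$ cancels. Hence, with $\mu_R=\bigotimes_{j\in R}\mu_j$,

$$E\big[\alpha^A_t(\mathbf Y(t);z)\mid X_{N\setminus R}\big]=\frac{\int\alpha^A_t\big((x_R(t),\mathbf Y_S(t));z\big)\,f(x_R,X_S)\,d\mu_R(x_R)}{\int f(x_R,X_S)\,d\mu_R(x_R)}.\tag{5}$$

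Both $g$ and the denominator are almost surely positive and finite, because their product is the density of $X_{N\setminus R}$. The right side of (5) is a function of $X_S$. Now condition both sides on $X_W$. The left side becomes $\alpha^{A|W}_t(z)$ and the right side is unchanged. This proves (DG). $\square$

**Example:** Take the cycle $b\to c\to d\to a\to b$ with $A=\{a\}$, $B=\{b\}$ and $C=\{c\}$. Then $M$ is the path $b-c-d-a$, so $R=\{d\}$ and $J=\{a,d\}$. The history of $Y_b$ occurs only in $g=\pi_bL_b\,\pi_cL_c$, which cancels. Thus $Y_a$ stays locally independent of $Y_b$ when $Y_d$ is unobserved. //

## 4 The original discrete time statement

Let $D=V\setminus W$. Definition 4.6 of Didelez (1999) asks that all paths from $B$ to $A$ meet $C$, and that at least one of $A$ and $B$ have no parent in $D$. We call this the *printed criterion*. Her Theorem 4.7 asserts that, for a CFMC with (DP), it implies local independence in $\mathbf Y_W$.

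### 4.1 The separation criterion

**Example:** Let $G$ have the edges $b\to c$, $d\to c$ and $d\to a$, and let $A=\{a\}$, $B=\{b\}$, $C=\{c\}$. The vertex $b$ has no parents, and every path from $b$ to $a$, directed or not, meets $c$. So the printed criterion holds.

Start from four independent fair bits, keep $Y_b$ and $Y_d$ constant, and put

$$Y_c(t+1)=Y_c(t)+Y_b(t)+Y_d(t),\qquad Y_a(t+1)=Y_a(t)+t\,Y_d(t)\pmod 2.$$

This is a CFMC with (DP). Up to time 1, the history of $(Y_a,Y_c)$ reveals exactly $Y_a(0)$, $Y_c(0)$ and $Y_b+Y_d$. Given these, $Y_a(2)=Y_a(0)+Y_d$ is a fair bit. Given also $Y_b$, it is determined. Hence $Y_a$ is not locally independent of $Y_b$ in $\mathbf Y_W$, and Theorem 4.7 fails as printed. //

The original proof lets $A$ play the part of the set $A^1$ of Proposition 4.3. That set must contain every observed child of an unobserved vertex, here also $c$. The resulting dependence is the selection effect described in the home visits example of Didelez (2006, 2008), and δ-separation accounts for it. No more generous criterion is valid.

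**Proposition 4.1** *Necessity of δ-separation*

Suppose that $C$ does not δ-separate $A$ from $B$ in $G$. Then there is a CFMC, on suitable finite state spaces, with (DP) and independent starting components, such that $\mathbf Y_A$ is not locally independent of $\mathbf Y_B$ in $\mathbf Y_W$. //

The construction is given in the appendix. It shows that Theorem 3.3 covers every choice of $G,A,B,C$ for which the printed conclusion holds for all such chains. In the construction, as in the example, each component depends on its own past, in accordance with Assumption 2.5 of Didelez (1999).

### 4.2 The starting distribution

Some condition on $\pi$ is needed for (DG). For instance, let $d\to a$ be the only edge on $\{a,b,d\}$. Let $Y_b(0)=Y_d(0)$ be a fair bit, $Y_a(0)=0$, and $Y_a(1)=Y_a(0)+Y_d(0)$. The empty set δ-separates $\{a\}$ from $\{b\}$ and satisfies the printed criterion, yet $Y_b(0)$ determines $Y_a(1)$. For a single triple of sets, however, less than full independence suffices.

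**Remark 4.2** *Weaker starting conditions*

The derivation of (5) and its conclusion work for any ancestral $N\supseteq W$ and any $R\subseteq N\setminus W$ satisfying (4), provided that $\pi_N(y_N)=f_0(y_{R\cup S})\,g_0(y_{N\setminus R})$. One simply uses $f_0$ and $g_0$ in place of the products of the $\pi_j$. Two choices are of interest.

(a) If all parents of vertices of $A$ lie in $S$, take $R=\emptyset$. Then $\pi$ is arbitrary. This covers the case of the printed criterion in which $A$ has no parent in $D$.

(b) If $B$ misses $\mathrm{cl}(j)$ whenever $j$ lies in $A\cup D$ or has a parent in $D$, take $N=V$ and $R=D$. Then it suffices that $\mathbf Y_D(0)$ be independent of $\mathbf Y_W(0)$.

Together these give both parts of Lemma 4.5 of Didelez (1999) under the blockwise independence assumed there. //

## 5 Discussion

The proof is short because it never determines the transition law of the whole observed process. That law can depend on the past in a complicated way, as Proposition 4.3 of Didelez (1999) shows. To predict $\mathbf Y_A$ one needs only the conditional distribution of its unobserved parents. These lie in $R$, and separation ensures that no factor of (3) involves both $R$ and $B$.

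The asymmetry of local independence costs nothing extra. It appears only in the inclusion of $A$ in $J$, which ensures that the function averaged in (5) involves the same components as $f$. The time scale matters only for the form of the factors $L_j$. No transition probability or intensity has to be positive, so absorbing states are allowed. Finally, (5) is an explicit formula for the reduced transition probability or intensity.

## Appendix

**Proof of Proposition 4.1:**

We use a parity construction of the kind familiar from completeness proofs for DAGs (cf. Geiger & Pearl, 1990).

Take a shortest path $a=v_0,v_1,\dots,v_m=b$ in $M$ from $A$ to $B$ that avoids $C$. Then $v_1,\dots,v_m$ lie in $U=V\setminus S$, and $v_1\in\mathrm{pa}(a)$. For $1\le i<m$, the vertices $v_i$ and $v_{i+1}$ lie in a common $\mathrm{cl}(j)$ with $j\in N$.

Let $\varepsilon_u$, $u\in U$, be independent fair bits, added modulo 2. The state of $j\in U$ is a subset of $U\times\{0,1\}$, initially $\{(j,\varepsilon_j)\}$. The state of $j\in S$ is a subset of $(U\times\{0,1\})\cup(U\times U\times\{0,1\})$, initially empty. With $I_j(t)=\bigcup_{k\in\mathrm{pa}(j)\cap U}Y_k(t)$, put

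$$Y_j(t+1)=\begin{cases}Y_j(t)\cup I_j(t),& j\in U,\\[2pt] Y_j(t)\cup\{(u,u',e+e'):(u,e),(u',e')\in I_j(t)\},& j\in S.\end{cases}$$

There is one exception: in the step from time $K$ to $K+1$, the vertex $a$ also adds $I_a(K)$ to its state. These rules define a CFMC with (DP) and independent starting components. Consider the histories up to time $t=K$.

The history $X_S$ records only sums of two bits, so it is unchanged when all bits are flipped. Hence $\varepsilon_{v_1}$ is fair given $X_S$.

On the other hand, let $j\in N$ and $u,u'\in\mathrm{cl}(j)\cap U$. A shortest directed path from $j$ to $W$ has at most $K-1$ edges, and all its vertices before the endpoint $w$ lie in $U$. These vertices pass on both bits. By time $K$, therefore, $w$ has recorded $\varepsilon_u$ and $\varepsilon_{u'}$ if $w\in B$, and their sum if $w\in S$. So $X_W$ determines $\varepsilon_{v_i}+\varepsilon_{v_{i+1}}$ for $1\le i<m$. It also determines $\varepsilon_b$, and hence $\varepsilon_{v_1}$.

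The event $\{(v_1,1)\in Y_a(K+1)\}=\{\varepsilon_{v_1}=1\}$ thus has conditional probability $1/2$ given $X_S$, but $0$ or $1$ given $X_W$. Under local independence these two conditional probabilities would agree almost surely. $\square$
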